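# A Short Proof of Asymptotic Normality for Data-Driven Perishable Inventory Control, with a Corrected Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A kitchen that sets its stock level from past sales needs to know how reliable that level is, even though stockouts hide part of the demand. Nu, Qi, Girotra, and Belavina state that their de-biased base-stock estimator for a perishable product is asymptotically normal, and argue this through Stein's method and long moment calculations. This note gives a short proof from convexity, Chebyshev's inequality, and the classical central limit theorem. It assumes iid demands, constant or iid stocking levels with positive stockout probability, a nonvanishing share of uncensored periods, and positive cost curvature at an interior optimum. The variance in the original statement is incorrect in general, and examples show that it can be too large or too small. We prove the theorem for the same estimator and rate, with the correct variance.

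## 1 Introduction

Food that is overstocked expires, and food that is understocked loses sales. Base-stock policies offer a simple way to balance these costs and are asymptotically optimal for perishable goods in several regimes [1]. In practice the base-stock level has to be estimated from sales records, which are censored whenever the product runs out.

Much of the recent work on offline censored data concerns cost guarantees [2][3][4]. Confidence intervals for the policy itself were developed by Ban [5], who used Stein's method. Nu et al. [6] adapt her estimator to perishable goods, adding an outdating cost computed from resampled demands. Their Theorem 1 asserts asymptotic normality, and theirs is the only argument for it that we know. It starts from an unproved linear expansion of the estimator, applies Chatterjee's perturbative bound [7], and expands mixed moments up to order four.

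The difficulty is that the empirical cost is not a sum of independent terms. All censored stockouts share one imputed value, and all resampled demands depend on the whole dataset. Limit theorems for minimizers of independent convex sums [8] or convex U-processes [9] therefore do not apply directly. Zhang et al. [10] treat a related dependence, for uncensored $(s,S)$ policies, by developing a theory of multi-sample U-processes. They also find a variance term that earlier work had omitted.

This note handles both kinds of dependence by elementary means. It makes two contributions.

**A short and complete proof.** Convexity reduces the problem to the slope of the empirical cost at one nonrandom point. One exact identity then controls both imputation and resampling. No Stein bound, uniform convergence, or preliminary consistency proof is needed. The individual devices are classical. The slope argument is used by Huber [11] and Ferger [9], and the moment count for product measures goes back to von Mises [12]. The imputation has the form of Hansen and Hurwitz's estimator for survey nonresponse [13].

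**The correct limiting variance.** The theorem in [6] cannot be proved with its stated variance, which fails even when the estimator reduces to a sample median. Under Assumption 1 below, we obtain the true variance for every shelf life and for four readings of the resampling step. Its censoring term is the analogue of the one in [13]. Its resampling term is an instance of input uncertainty in simulation [14].

## 2 The Data-Driven Base-Stock Policy

**Perishable Inventory with Censored Demand.** Demands $D_1,\dots,D_n$ are iid with distribution function $F$ on $[\underline D,\overline D]$, and the shelf life is $m\ge1$. Write $F^{*k}$ for the distribution function of a sum of $k$ independent demands, with $F^{*0}(s)=\mathbb I(s\ge0)$. For $h,p>0$ and $\theta\ge0$, let

$$c(S,D,T)=h(S-D)^++p(D-S)^++\frac{\theta}{m}(S-T)^+ .$$

The main text of [6] corresponds to $\theta=m$, and its appendix allows any $\theta$. The target $\widetilde S$ minimizes the approximate long-run cost $\widetilde C(S)=\mathbb E\,c(S,D,T)$ on $[\underline D,\overline D]$. Here $T\sim F^{*m}$ is an independent $m$-period demand.

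Let $x_{i,m}$ be the stocking level in period $i$, and let $I_i=\mathbb I(D_i\ge x_{i,m})$. Demand is fully observed in the first $n_0$ periods, where $x_{i,m}$ serves as a reference threshold. Given the data, draw $d_{i,j}$ independently from an estimate $F_n$ of $F$. Put $T_i=\sum_{j=1}^m d_{i,j}$ and $c_i(S)=c(S,D_i,T_i)$. The estimator $\hat S_n$ is any measurable minimizer on $[\underline D,\overline D]$ of

$$\overline C_n(S)=\frac1n\Bigg(\sum_{i\le n_0}c_i(S)+\sum_{i>n_0}\Big[(1-I_i)c_i(S)+I_i\,\frac{\sum_{j\le n_0}I_jc_j(S)}{\sum_{j\le n_0}I_j}\Big]\Bigg).\tag{1}$$

The theorem in [6] lists no hypotheses and leaves its symbols $x_m$, $p_s$, and $r$ undefined. Its variance formula uses one generic level $x_m$ and divides by $p_s$, by $1-r$, and by the curvature. We make these conditions explicit.

**Assumption 1.**

1. The pairs $(D_i,x_{i,m})$ are iid copies of $(D,x_m)$, and $p_s:=\mathbb P(D\ge x_m)>0$. A constant level is allowed.
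2. $n_0/n\to1-r$ for some $r\in[0,1)$.
3. $\widetilde S$ is an interior point, and $V:=\widetilde C''(\widetilde S)$ exists and is positive.

The denominator in (1) vanishes with probability $(1-p_s)^{n_0}\to0$. We disregard this event, on which $\hat S_n$ may be defined arbitrarily.

### 2.1 De-Biased Cost: A Weighted Average

Let $J$ denote either the indicator $I=\mathbb I(D\ge x_m)$ or one of the constants $1$ and $0$, and let $J_i$ be its value in period $i$. Define

$$w_i^J=1-J_i+\lambda_n^J J_i\,\mathbb I(i\le n_0),\qquad \lambda_n^J=\frac{\sum_{i\le n}J_i}{\sum_{i\le n_0}J_i},\tag{2}$$

with $\lambda_n^J=n/n_0$ when $J=0$. These weights lie in $[0,\lambda_n^J]$ and sum to $n$. By the law of large numbers, $\lambda_n^J\xrightarrow{p}1/(1-r)$. Collecting the coefficient of each $c_i$ in (1) gives

$$\overline C_n(S)=\frac1n\sum_{i=1}^n w_i^I\,c_i(S).$$

In particular, $\overline C_n$ is convex.

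In [6], $F_n$ is described as an empirical distribution of uncensored demand, without a formula. We cover the choices $F_n^J(s)=n^{-1}\sum_i w_i^J\,\mathbb I(D_i\le s)$:

- $J=I$ gives the de-biased empirical distribution of all $n$ periods.
- $J=1$ gives the empirical distribution of the $n_0$ uncensored periods.
- $J=0$ gives the empirical distribution of all $n$ true demands.

We also cover the idealized choice $F_n=F$.

### 2.2 Estimated Policy: The Limiting Distribution

Define

$$\psi=(h+p)\mathbb I(D\le\widetilde S)-p+\frac\theta m\mathbb I(T\le\widetilde S),\qquad \phi=\theta\big[F^{*(m-1)}(\widetilde S-D)-F^{*m}(\widetilde S)\big].$$

Both have mean zero. The first is the marginal cost, written $\widetilde c\,'(\widetilde S,D)$ in [6]. The second measures how one observation affects the outdating term through $F_n$. For a random variable $u$, put

$$R_Ju=J\,\big(u-\mathbb E[u\mid J=1]\big),\qquad R_0u=0 .$$

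**Theorem 1** (Asymptotic Normality, with Corrected Variance)**.** *Under Assumption 1, with $F_n=F_n^J$, we have $\sqrt n(\hat S_n-\widetilde S)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where*

$$\sigma^2=\frac1{V^2}\Big(\mathbb E[\xi^2]+\frac r{1-r}\,\mathbb E[\zeta^2]\Big),\qquad \xi=\psi+\phi,\quad \zeta=R_I\psi+R_J\phi .\tag{3}$$

*If $F_n=F$, the same holds with $\phi$ replaced by $0$.*

The proof is in Appendix A. Consistency of $\hat S_n$ follows at once. For $J=I$, the censoring term has the simple form $\mathbb E[\zeta^2]=p_s\operatorname{Var}(\xi\mid D\ge x_m)$.

The argument extends to fixed schedules of levels, such as a weekly cycle (see Appendix B).

**Proposition 1** (Fixed Stocking Schedules)**.** *Keep parts 2 and 3 of Assumption 1. Suppose the levels are nonrandom, and the empirical distribution function $H_k$ of the first $k$ levels satisfies $\sup_x|H_k(x)-H(x)|=o(k^{-1/2})$ for a distribution function $H$. Take $x_m\sim H$ independent of $D$, and suppose $p_s>0$. Then Theorem 1 holds with $\mathbb E[\operatorname{Var}(\zeta\mid x_m)]$ in place of $\mathbb E[\zeta^2]$.*

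Neither result treats levels that react to earlier demands. The argument in [6] likewise holds the levels fixed when it perturbs a demand.

## 3 Comparison with the Original Statement

In our notation, the variance stated in [6] is

$$\overline\sigma^2=\frac1{V^2}\Big(\mathbb E[\psi^2]+r\,\frac{1+p_s}{p_s}\big(\mathbb E[\psi I]\big)^2+\frac r{1-r}\operatorname{Var}(\psi I)\Big).\tag{4}$$

It omits $\phi$, and its censoring term also differs from ours. Indeed, $\operatorname{Var}(\psi I)=\mathbb E[(R_I\psi)^2]+\frac{1-p_s}{p_s}(\mathbb E[\psi I])^2$. When $\phi=0$, it follows that

$$\overline\sigma^2-\sigma^2=\frac{r\,(\mathbb E[\psi I])^2}{p_sV^2}\Big(1+p_s+\frac{1-p_s}{1-r}\Big).$$

In that case (4) is correct exactly when $r\,\mathbb E[\psi I]=0$.

**The stated variance can be too large.** This example does not rely on Theorem 1. Let $D$ be uniform on $[2,3]$, and take $m=2$, $h=p=1$, $x_m=11/4$, and $r=1/2$. For every choice of $F_n$ we have $T_i\ge4$, so the outdating term vanishes. Thus $\widetilde S=5/2$ and $V=2$.

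Every observation below $11/4$ has weight one. Hence, for $s<11/4$, the right derivative of $\overline C_n$ is $\frac2n\#\{i:D_i\le s\}-1$. With probability tending to one, $\hat S_n$ is therefore a sample median of all $n$ demands, and its limiting variance is $1/4$. But $p_s=1/4$ and $\psi I=-I$, so (4) gives

$$\overline\sigma^2=\frac14\Big(1+\frac5{32}+\frac3{16}\Big)=\frac{43}{128}>\frac14 .$$

Any other values of the symbols $r\in(0,1)$ and $p_s>0$ in (4) also give more than $1/4$. The discrepancy therefore does not come from our reading of them.

**The stated variance can be too small.** Let $D$ be uniform on $[0,1]$, and take $m=2$, $h=1$, $p=2$, $\theta=8$, and $x_m=3/4$. Then $\widetilde C'(s)=3s-2+2s^2$, so $\widetilde S=1/2$ and $V=5$. Here $\phi=8(1/2-D)^+-1$, and

$$\mathbb E[\psi^2]=4,\qquad \mathbb E[\psi\phi]=\tfrac32,\qquad \mathbb E[\phi^2]=\tfrac53 .$$

For each $F_n^J$, letting $r\downarrow0$ gives $\sigma^2\to26/75$ and $\overline\sigma^2\to12/75$. For small $r$, a nominal 95% interval based on (4) thus has limiting coverage near 82%.

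**Some condition on the levels is necessary.** In the first example, keep the level $11/4$ for $i\le n_0$ but use $9/4$ afterwards. For $9/4\le s<11/4$, the right derivative of $\overline C_n$ converges in probability to $s-11/4<0$. So $\mathbb P(\hat S_n>s)\to1$ for every such $s$, and $\hat S_n$ is not even consistent.

## A Proof for Theorem 1

*Proof.* **Step 1: Reduction to One Slope.** Fix $t\ne0$ and put $s_n=\widetilde S+t/\sqrt n$, which is an interior point for large $n$. Let $G_n$ be the right derivative of $\overline C_n$ at $s_n$. By convexity,

$$\{G_n>0\}\subseteq\{\sqrt n(\hat S_n-\widetilde S)\le t\}\subseteq\{G_n\ge0\}.$$

It suffices to show that

$$\sqrt n\,G_n\xrightarrow{d}\mathcal N(tV,\,V^2\sigma^2),\tag{5}$$

because the probabilities of both outer events then tend to $\mathbb P(\mathcal N(0,\sigma^2)\le t)$.

Only the law of $G_n$ matters in (5). We may therefore generate $T_i$ as the $U_i$-quantile of $F_n^{*m}$, where the $U_i$ are iid uniform on $(0,1)$ and independent of the data. Then $\mathbb I(T_i\le s)=\mathbb I(U_i\le F_n^{*m}(s))$. Likewise, let $T$ be the $U$-quantile of $F^{*m}$.

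The triples $Y_i=(D_i,I_i,U_i)$ are iid, with law $P$, say. Write $\mu u=\int u\,d\mu$, and set

$$\Delta_n^J=\frac1n\sum_{i=1}^n w_i^J\delta_{Y_i}-P,\qquad a_i=\frac{\mathbb I(i\le n_0)}{1-r}-1 .$$

We use the following lemma, proved at the end of this appendix.

**Lemma 1.** *(a) If nonrandom functions $u_n$ converge to $u$ in $L^2(P)$ and $Pu=0$, then*

$$\sqrt n\,\Delta_n^Ju_n=\frac1{\sqrt n}\sum_{i=1}^n(u+a_iR_Ju)(Y_i)+o_p(1).$$

*(b) For fixed $k\ge1$ and nonrandom measurable functions $v_n$ of $k$ arguments with $|v_n|\le1$, we have $(\Delta_n^J)^{\otimes k}v_n=O_p(n^{-k/2})$.*

**Step 2: Resampling.** Define

$$\psi_s=(h+p)\mathbb I(D\le s)-p+\frac\theta m\mathbb I\big(U\le F^{*m}(s)\big),\qquad \phi_s=\theta\big[F^{*(m-1)}(s-D)-F^{*m}(\widetilde S)\big].$$

The function $g(s)=P\psi_s$ is the right derivative of $\widetilde C$. Hence $g(\widetilde S)=0$ and $\sqrt n\,g(s_n)\to tV$. Differentiating the weighted form of $\overline C_n$ gives

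$$G_n=g(s_n)+\Delta_n^I\psi_{s_n}+\frac\theta m\cdot\frac1n\sum_{i=1}^n w_i^Ie_i,\tag{6}$$

where $e_i=\mathbb I(U_i\le F_n^{*m}(s_n))-\mathbb I(U_i\le F^{*m}(s_n))$.

Let $\varepsilon_n=F_n^{*m}(s_n)-F^{*m}(s_n)$. Since $F_n$ is the demand marginal of $P+\Delta_n^J$, the binomial expansion gives

$$\varepsilon_n=\sum_{k=1}^m\binom mk(\Delta_n^J)^{\otimes k}v_{n,k},\qquad v_{n,k}=F^{*(m-k)}(s_n-z_1-\dots-z_k),$$

where $z_1,\dots,z_k$ are the demand coordinates. Apply Lemma 1(b) to each term, and note that $\Delta_n^J$ vanishes on constants. This yields

$$\varepsilon_n=O_p(n^{-1/2}),\qquad \frac\theta m\,\varepsilon_n=\Delta_n^J\phi_{s_n}+O_p(n^{-1}).$$

Given the data, the $e_i$ are iid with mean $\varepsilon_n$ and second moment $|\varepsilon_n|$. The weights are then fixed, sum to $n$, and lie in $[0,\lambda_n^I]$. So $n^{-1}\sum_iw_i^Ie_i$ has conditional mean $\varepsilon_n$ and conditional variance at most $\lambda_n^I|\varepsilon_n|/n=o_p(1/n)$. By Chebyshev's inequality, it equals $\varepsilon_n+o_p(n^{-1/2})$. Thus (6) becomes

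$$\sqrt n\,G_n=tV+\sqrt n\,\Delta_n^I\psi_{s_n}+\sqrt n\,\Delta_n^J\phi_{s_n}+o_p(1).\tag{7}$$

If $F_n=F$, every $e_i$ is zero and the $\phi$ term is absent.

**Step 3: The Central Limit Theorem.** Both $\psi_s$ and $\phi_s$ are uniformly bounded and nondecreasing in $s$. Consequently,

$$P|\psi_s-\psi|=|g(s)|,\qquad P|\phi_s-\phi|=\theta\,|F^{*m}(s)-F^{*m}(\widetilde S)|\le m|g(s)| .$$

So $\psi_{s_n}\to\psi$ and $\phi_{s_n}\to\phi$ in $L^2(P)$, and Lemma 1(a) turns (7) into

$$\sqrt n\,G_n=tV+\frac1{\sqrt n}\sum_{i=1}^n(\xi+a_i\zeta)(Y_i)+o_p(1).\tag{8}$$

The sum consists of two independent blocks, $i\le n_0$ and $i>n_0$, each with bounded, centered, iid terms. By the classical central limit theorem, its normalized limit is centered normal with variance

$$(1-r)\,\mathbb E\Big[\Big(\xi+\frac r{1-r}\zeta\Big)^2\Big]+r\,\mathbb E[(\xi-\zeta)^2]=\mathbb E[\xi^2]+\frac r{1-r}\mathbb E[\zeta^2]=V^2\sigma^2 .$$

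(When $r=0$, the second block is negligible by Chebyshev's inequality.) This proves (5). $\square$

*Proof of Lemma 1.* We drop the superscript $J$. The function $u-R_Ju$ is constant on $\{J=1\}$. The numbers $w_i-1$ vanish when $J_i=0$, and they sum to zero. Hence the weighted and unweighted sums of $(u-R_Ju)(Y_i)$ agree. Applying (2) to the remaining part $R_Ju$ gives the exact identity

$$\Delta_n=A_n+\lambda_nB_n,\qquad A_nu=\frac1n\sum_{i\le n}(u-Pu-R_Ju)(Y_i),\quad B_nu=\frac1n\sum_{i\le n_0}(R_Ju)(Y_i).\tag{9}$$

(a) We have $PR_Ju=0$ and $\|R_Ju\|_2\le\|u\|_2$. So, for every $u\in L^2(P)$, both $\sqrt nA_nu$ and $\sqrt nB_nu$ are centered with standard deviation at most $2\|u\|_2$. In $\sqrt n(A_n+\lambda_nB_n)u_n$ we may therefore replace $u_n$ by $u$, and then $\lambda_n$ by $1/(1-r)$, with error $o_p(1)$. The result is the stated sum.

(b) Each of $A_n$ and $B_n$ has the form $n^{-1}\sum_i\mu_i$, where $\mu_i$ is a signed measure that depends only on $Y_i$, has mean zero, and has total variation at most $2$. Explicitly, with $Q=P(\cdot\mid J=1)$ (or $Q=P$ when $J=0$), these measures are

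$$(1-J_i)\delta_{Y_i}+J_iQ-P\qquad\text{and}\qquad\mathbb I(i\le n_0)\,J_i\,(\delta_{Y_i}-Q).$$

Since $\lambda_n=O_p(1)$, it suffices to bound $M=(M_1\otimes\dots\otimes M_k)v_n$ with each $M_l\in\{A_n,B_n\}$. Expand $\mathbb E[M^2]$ as $n^{-2k}$ times a sum over tuples $(i_1,\dots,i_{2k})$. Each term is at most $4^k$ in absolute value. A term vanishes if some index $i$ occurs exactly once, as one sees by integrating over $Y_i$ first. The remaining tuples have at most $k$ distinct entries, so there are $O(n^k)$ of them. Thus $\mathbb E[M^2]=O(n^{-k})$. $\square$

## B Proof for Proposition 1

*Proof.* The $Y_i$ are now independent but need not be identically distributed. Let $P$ still be the law of $(D,I,U)$. Under the average of the laws of $Y_1,\dots,Y_k$, the pair $(D,U)$ has its usual distribution, and $I=1$ has conditional probability $H_k(D)$. Under $P$ this probability is $H(D)$. For $k=n_0$ and $k=n$, the average law is therefore within $o(n^{-1/2})$ of $P$ in total variation. It follows that $\lambda_n^J\xrightarrow{p}1/(1-r)$, and that the signed measures $\mathbb EA_n$ and $\mathbb EB_n$ have total variation $o(n^{-1/2})$.

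Identity (9) is algebraic and still holds. For uniformly bounded $u$, the variables $\sqrt nA_nu$ and $\sqrt nB_nu$ have mean $o(1)$ and variance at most $4\|u\|_2^2+o(1)$. This gives Lemma 1(a) for uniformly bounded functions, the only case used.

For Lemma 1(b), split $A_n$ and $B_n$ into their means and centered parts. In a product with $l$ mean factors, integrating those factors first leaves a nonrandom function bounded by $O(n^{-l/2})$. The same counting argument, now with total variation bound $4$, shows that the $k-l$ centered factors contribute $O_p(n^{-(k-l)/2})$. So the lemma holds, and (8) follows as before.

Let $\beta(x)=\mathbb E[\zeta\mid x_m=x]$. Since $\xi$ does not involve $I$, the $i$th summand in (8) has mean $a_i\beta(x_{i,m})$. By the total variation bounds, these means sum to $o(\sqrt n)$, and the average second moment of the summands tends to $\mathbb E[\xi^2]+\frac r{1-r}\mathbb E[\zeta^2]$.

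Up to an additive constant, $\beta(x)=\mathbb E[b(D)\mathbb I(D\ge x)]$ for a bounded function $b$. Hence $\beta^2$ has bounded variation, and the uniform convergence of $H_k$ gives

$$\frac1n\sum_{i=1}^n a_i^2\,\beta(x_{i,m})^2\to\frac r{1-r}\,\mathbb E[\beta(x_m)^2].$$

The average variance of the summands thus tends to $\mathbb E[\xi^2]+\frac r{1-r}\mathbb E[\operatorname{Var}(\zeta\mid x_m)]$. They are independent and uniformly bounded, so Lindeberg's central limit theorem gives (5) with the modified variance. Step 1 completes the proof. $\square$
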